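# Solving Bandits with Convex Features in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits whose actions form a convex set in $\mathbb R^d$ and whose mean loss is, up to a slack $\delta$, an unknown mixture of $K$ known convex features. Existing algorithms with worst-case regret $\mathrm{poly}(K)\sqrt T$ optimize signed combinations of the features, or solve harder problems, and this is intractable here. We instead lift the convex epigraph of the features and probe the lifted solution with $K$-dimensional random perturbations. This gives a polynomial-time algorithm with regret $\tilde O(K\sqrt{\rho T}+K\delta T)$, where $\rho$ is the regret of an online regression oracle. Both terms are optimal up to logarithms among learners that make polynomially many oracle queries, although unbounded computation would reduce $K$ to $\sqrt K$.

## 1 Introduction

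Many sequential decision problems have high-dimensional actions whose quality depends on only a few known convex quantities. The action may be a model with millions of parameters, judged by an unknown combination of a few training losses. It may be a flow in a large network, whose cost combines energy, delay and wear at unknown prices. The learner sees one noisy number per round.

Statistically, such a problem is a linear bandit in $K$ dimensions, and the action dimension $d$ plays no role. Finding the best action for known weights is also easy, since it is a convex problem. The difficulty is exploration. Efficient linear bandit algorithms explore by optimizing *signed* combinations of the features, which here means maximizing convex functions. Convex bandit algorithms avoid this step, but their regret is polynomial in $d$.

Zhu et al. (2022) gave efficient contextual bandit algorithms for action spaces on which signed optimization is possible, and asked for efficient methods when the loss depends nonlinearly on the action. We settle this question for convex features.

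We start from a formulation that Jiang et al. (2020) used to optimize black-box metrics. If an objective is monotone in $K$ convex functions, the non-convex set of their joint values can be replaced by its convex epigraph, and the missing $K$-dimensional information can be recovered by perturbing the model. We implement optimism by lifting and probing, which loosely resemble these two steps.

Our contributions are:

1. A polynomial-time method for finding optimistic actions, at the cost of inflating the confidence width by $\tilde O(\sqrt K)$ (Theorem 1).
2. A polynomial-time contextual bandit algorithm with regret $\tilde O(K\sqrt{\rho T}+K\delta T)$, which becomes $\tilde O(K^{3/2}\sqrt T+K\delta T)$ for fixed weights (Theorem 2 and Corollary 1).
3. A lower bound that matches Theorem 2 up to logarithms for every learner with polynomially many oracle queries (Theorem 3).

## 2 Related Work

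Optimistic algorithms for linear bandits have regret $\tilde O(K\sqrt T)$, but solve a non-convex problem in each round (Dani et al., 2008; Abbasi-Yadkori et al., 2011). At the price of a factor $\sqrt K$, one can instead call a linear optimization oracle (Dani et al., 2008; Agrawal and Goyal, 2013). These calls use signed weights. Posterior sampling with a prior on the simplex needs only nonnegative weights, but its guarantee is an average over the prior (Russo and Van Roy, 2014).

Foster and Rakhlin (2020) reduce contextual bandits to online regression. Foster et al. (2020) extend the reduction to $K$-dimensional features and obtain regret $O(\sqrt{K\rho T}+\sqrt K\delta T)$, by solving an optimal design problem over the action set. Lattimore et al. (2020) study the statistical need for the factor $\sqrt K$ on the slack.

The closest result to ours is that of Zhu et al. (2022). They obtain regret $O(K\sqrt{\rho T})$ for $\delta=0$ by computing a barycentric spanner of reweighted features with a signed oracle. Section 5 adopts their reweighting. In our setting, however, no spanner can be found efficiently (Observation 1).

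Kakade et al. (2009) and Hazan et al. (2018) work with approximation oracles for nonnegative weights and adversarial losses, and also replace a point by a feasible one that dominates it. Their bandit algorithms are given a spanner and have regret of order $T^{2/3}$.

Convex bandit algorithms attain regret $\mathrm{poly}(d)\sqrt T$ against a fixed action (Agarwal et al., 2011; Fokkema et al., 2024). Saha et al. (2021) improve the dependence on $d$ when the loss acts through one known scalar function. We know of no earlier polynomial-time algorithm for our problem with worst-case regret $\mathrm{poly}(K)\sqrt T$, even without contexts or slack. For general function classes, small query complexity and efficient fitting do not imply efficient bandit learning (Brukhim et al., 2025).

Jiang et al. (2020) allow a nonlinear monotone objective and prove convergence to an approximate stationary point. They do not study regret. Our lifting, which can be written in terms of their epigraph, combines the product linearization of Sherali and Adams (1990) with perspective functions, as used by Ceria and Soares (1999). Removing derivatives through integration by parts follows Flaxman et al. (2005). Our lower bound hides a spike on a ball, as in oracle lower bounds for the radii of convex bodies (Brieden et al., 2001).

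## 3 Problem Setup and High-level Approach

Let $K,T\ge2$ and let $\Delta$ be the probability simplex in $\mathbb R^K$. In round $t$ an adversary, who may adapt to the past, chooses a context $x_t$. The context determines:

- a compact convex action set $\Theta_t\subset\mathbb R^d$ of diameter at most $1$;
- convex, $\Lambda$-Lipschitz features $\ell^t_1,\dots,\ell^t_K:\mathbb R^d\to\mathbb R$, with values in $[0,1]$ on $\Theta_t$, where $\Lambda\ge1$;
- unknown weights $\lambda_t=\lambda(x_t)\in\Delta$.

The learner plays $\theta_t\in\Theta_t$ and observes a loss $Y_t\in[0,1]$ with conditional mean $M_t(\theta_t)$. For a known $\delta\ge0$,
$$|M_t(\theta)-\langle\lambda_t,\ell^t(\theta)\rangle|\le\delta\qquad\text{for all }\theta\in\Theta_t .$$
The regret is $\mathrm{Reg}_T=\mathbf E\sum_{t=1}^T\big[M_t(\theta_t)-\inf_{\Theta_t}M_t\big]$.

### 3.1 Oracles and Examples

The learner can query values and subgradients of the features, and Euclidean projections onto $\Theta_t$. Before it acts, an *online regression oracle* predicts weights $a_t\in\Delta$. For a known $\rho\ge2$, the oracle guarantees
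$$\mathbf E\sum_{t=1}^T\Big[(\langle a_t,\ell^t(\theta_t)\rangle-Y_t)^2-(\langle\lambda_t,\ell^t(\theta_t)\rangle-Y_t)^2\Big]\le\rho. \tag{1}$$
For instance, if $\lambda(\cdot)$ belongs to a finite class, exponential weights makes $\rho$ logarithmic in the size of the class.

We count oracle calls and real arithmetic operations. As is customary, we treat matrix square roots, and projections onto sets given by explicit linear and second-order cone constraints, as exact polynomial-time operations. The notation $\tilde O$ hides powers of $\log(K\Lambda T)$.

**Example 1 (Unknown trade-offs).** The action is a linear model, and the features are its convex losses on $K$ groups or tasks. Deploying the model returns a noisy score, which weighs these losses in a way that depends on the customer.

**Example 2 (Data mixing).** The features are the empirical risks of a convex loss on $K$ source datasets, and $Y_t$ is the loss on a fresh target example. The slack is the discrepancy between the target and the closest mixture of sources. Mansour et al. (2021) handle the batch version by searching a grid of mixtures whose size is exponential in $K$.

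### 3.2 High-level Approach

The usual way to explore is to find actions whose feature vectors span all the others. With convex features this cannot be done.

**Observation 1.** *Let $\Theta$ be the ball of radius $1/2$ about the origin, let $\ell_1(\theta)=\|\theta\|/2$, and let $\ell_2(\theta)=\max\{\ell_1(\theta),\langle\zeta,\theta\rangle\}$ with $\zeta$ uniform on $\{\pm d^{-1/2}\}^d$. The feature vectors span $\mathbb R^2$. Yet an algorithm with $Q$ queries outputs a point where $\ell_1\ne\ell_2$ with probability at most $(Q+1)e^{-d/8}$.*

We therefore look for a single action whose regret is at most a multiple of its own uncertainty. Three obstacles arise. First, the optimistic objective is not jointly convex in the weights and the action. Second, its convex relaxation can attain values that no action attains. Third, the best action may look very poor under the predicted weights, so we cannot confine the search to actions with low predicted loss.

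## 4 Optimism over the Epigraph

Fix a round and drop the index $t$. We are given $a\in\Delta$, an accuracy $\varepsilon\in(0,1]$, and a symmetric positive definite matrix $B$ with $\|B\|,\|B^{-1}\|\le b$. Define the confidence set, the width and the optimistic value by
$$\mathcal C=\{\mu\in\Delta:\|B^{-1}(\mu-a)\|\le1\},\qquad w(\theta)=\|B\ell(\theta)\|,\qquad \mathrm{OPT}=\min_{\mu\in\mathcal C,\ \theta\in\Theta}\langle\mu,\ell(\theta)\rangle .$$
Set
$$\frac1\sigma=2\ln\frac{4000K\Lambda b}{\varepsilon},\qquad \Gamma=\frac{700\sqrt K}{\sigma},\qquad L=2\Lambda(1+\Gamma b\sqrt K).$$
We seek an action whose *score* $S(\theta)=\langle a,\ell(\theta)\rangle-\Gamma w(\theta)$ is at most $\mathrm{OPT}+\varepsilon$.

### 4.1 Convexifying the Optimistic Problem

Use projected subgradient descent to minimize $\langle a,\ell\rangle$ over $\Theta$ to accuracy $\varepsilon/100$, and move the origin to the resulting point. Then $0\in\Theta$, and $\Theta$ lies in the unit ball. Define
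$$f_k(\theta)=\ell_k(\theta)+\tfrac L2\,\mathrm{dist}(\theta,\Theta)-\langle a,\ell(0)\rangle,\qquad G(\theta)=\max\{\langle a,f(\theta)\rangle,0\}.$$
These functions are convex and $L$-Lipschitz, and $G\ge0=G(0)$.

Because the weights are nonnegative, the optimistic problem is unchanged if the vector $f(\theta)$ is allowed to range over the epigraph $\{y:y\ge f(\theta)\text{ for some }\|\theta\|\le1\}$. We multiply the $k$-th epigraph constraint by $\mu_k$ and treat $z_k=\mu_k\theta$ as a new variable. With $Z=[z_1,\dots,z_K]$, this gives
$$\Xi=\{\xi=(\mu,Z):\mu\in\mathcal C,\ \|z_k\|\le\mu_k\ \ \forall k\},\qquad R(\xi)=\sum_{k:\mu_k>0}\mu_kf_k(z_k/\mu_k).$$

**Observation 2.** *The set $\Xi$ is convex. The function $R$ is convex on $\Xi$, with computable subgradients of norm at most $4L\sqrt K$.*

### 4.2 Probing the Relaxation

The relaxation gives each feature its own copy $z_k/\mu_k$ of the action. We describe the average of the copies and their disagreement by
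$$\bar\theta=\sum_kz_k,\qquad U=(Z-\bar\theta\mu^\top)B^{-1}.$$
Let $g\in\mathbb R^K$ have independent Laplace coordinates, each with density $e^{-|t|}/2$. Define three points, all functions of $(\xi,g)$:
$$q=\frac{\bar\theta+\sigma(Z-\bar\theta a^\top)B^{-1}g}{4},\qquad u=\frac{2\bar\theta+\sigma Ug}{40},\qquad v=\frac{\bar\theta+u}{2}.$$
The *probes* $u$ and $v$ move along the directions of disagreement. The point $q$ is linear in $\xi$, so $H(\xi)=\mathbf E_g\,G(q)$ is a convex regularizer.

For the analysis, define the optimistic gain and the *surplus* of a point by
$$D=\langle a,\ell(0)\rangle-\mathrm{OPT},\qquad s(\theta)=\big(\Gamma w(\theta)-G(\theta)-D\big)_+ .$$
If $D\le\varepsilon$, the origin already has the required score. Otherwise the projection onto $\Theta$ of any point with positive surplus has it (Appendix A.4). The next lemma says that the copies gain little by disagreeing, unless the probes have surplus.

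**Lemma 1 (Probing).** *If $D>\varepsilon$, then every $\xi\in\Xi$ satisfies*
$$R(\xi)+\tfrac18H(\xi)\ \ge\ G(\bar\theta/2)-\tfrac D3-\tfrac18\mathbf E_g[s(u)+s(v)].$$

### 4.3 Restarting from a Random Tangent

Let $(\mu^*,\theta^*)$ attain $\mathrm{OPT}$. Its lift $\xi^*=(\mu^*,\theta^*\mu^{*\top})$ has $R(\xi^*)=-D$. If $H(\xi^*)$ were small, Lemma 1 would show that minimizing $R+H/8$ produces a probe with surplus. But $H(\xi^*)$ can be much larger than $D$.

We therefore solve a short sequence of convex problems. Each subtracts a randomly chosen tangent of $G$ from the previous one. By a *tangent* we mean an affine minorant that is exact at the given point.

> **Algorithm 1: Optimistic search**
>
> **Input:** $a,B,b,\varepsilon$ and a failure probability $\alpha$.
>
> Set $m=\lceil\log_8(4/\varepsilon)\rceil$ and $n=\lceil(300LKb/\varepsilon)^2\rceil$. Start with the origin as the only candidate.
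>
> Perform $\lceil3m^2L^2b^2K\varepsilon^{-2}\ln(1/\alpha)\rceil$ independent trials. A trial sets $p\equiv0$ and runs the following *stage* $m$ times:
>
> 1. Set $\xi_1=(a,0)$.
> 2. For $i=1,\dots,n$, draw $g_i$ and let $p^i$ be a tangent of $G$ at $q(\xi_i,g_i)$. Obtain $\xi_{i+1}\in\Xi$ by a projected subgradient step of size $1/(LKb\sqrt{8n})$ on
> $$\varphi_i(\xi)=R(\xi)+\tfrac18p^i(q(\xi,g_i))-p(\bar\theta/2).$$
> 3. Draw $I$ uniformly from $\{1,\dots,n\}$. Add the projections of $u(\xi_I,g_I)$ and $v(\xi_I,g_I)$ onto $\Theta$ to the candidates, and replace $p$ by $p^I$.
>
> **Output:** the candidate with the smallest score.

**Lemma 2 (One stage).** *Let $D>\varepsilon$. Suppose a stage starts from $p$ and produces the tangent $p'$ and the probes $u',v'$. There is a random variable $\beta\in[0,1]$, determined by the draws of the stage, such that conditionally on the past*
$$\tfrac18\mathbf E[\beta\,p'(\theta^*/2)]\ \ge\ p(\theta^*/2)+\tfrac\varepsilon2-\tfrac18\mathbf E[s(u')+s(v')].$$

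So, unless surplus appears, the values of the tangents at $\theta^*/2$ grow geometrically in weighted expectation. They cannot exceed $G(\theta^*/2)\le1$, and hence logarithmically many stages suffice.

### 4.4 Optimism Guarantee

**Theorem 1 (Optimistic search).** *Algorithm 1 runs in time $\mathrm{poly}(d,K,\Lambda,b,1/\varepsilon,\log(1/\alpha))$. With probability at least $1-\alpha$, it returns $\hat\theta\in\Theta$ such that*
$$\langle a,\ell(\hat\theta)\rangle-\Gamma\|B\ell(\hat\theta)\|\ \le\ \min_{\mu\in\mathcal C,\ \theta\in\Theta}\langle\mu,\ell(\theta)\rangle+\varepsilon,$$
*where $\Gamma=1400\sqrt K\ln(4000K\Lambda b/\varepsilon)$.*

**Remark 1 (Hidden directions).** The theorem is consistent with Observation 1. Some directions of the feature space may never be found. But whenever such a direction hides a better action, an action that the algorithm can find is either about as good or has large width.

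## 5 From Optimism to Regret

We next turn a prediction $a$ into a distribution over actions. Let $N=\lceil5K\log_2(KT)\rceil$ and $\mathcal R=\{2^i/T:\ i=0,1,\dots\}\cap(0,N]$. All calls to Algorithm 1 use $\varepsilon=1/T$, $b=NT$ and $\alpha=1/(TN|\mathcal R|)$, so they share one value of $\Gamma$. We write $\|y\|_A^2=y^\top Ay$.

> **Algorithm 2: Exploration distribution**
>
> **Input:** $a\in\Delta$ and $\eta>0$.
>
> 1. Find a $(1/T)$-minimizer $\theta_0$ of $\langle a,\ell\rangle$ over $\Theta$. Define
> $$\mathrm{gap}(\theta)=\langle a,\ell(\theta)-\ell(\theta_0)\rangle_+,\qquad \tilde\ell(\theta)=\ell(\theta)/\sqrt{1+\eta\,\mathrm{gap}(\theta)}.$$
> Start with an empty list and $A=T^{-2}I_K$.
> 2. For each $r\in\mathcal R$, run Algorithm 1 with $B=rA^{-1/2}$ to obtain $\theta_r$.
> 3. If some $\theta_r$ has $\|\tilde\ell(\theta_r)\|_{A^{-1}}>1$, append one such action to the list, add $\tilde\ell(\theta_r)\tilde\ell(\theta_r)^\top$ to $A$, and return to step 2.
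>
> **Output:** the distribution $\pi$ with mass $1/(N(1+\eta\,\mathrm{gap}(\theta)))$ on each listed $\theta$ and the remaining mass on $\theta_0$.

**Lemma 3 (Exploration).** *The list has fewer than $N$ entries. With probability at least $1-1/T$, every $\lambda\in\Delta$ satisfies*
$$\mathbf E_\pi\langle\lambda,\ell\rangle-\min_\Theta\langle\lambda,\ell\rangle\ \le\ \frac3\eta+3\eta\Gamma^2N\Big(\mathbf E_\pi\langle\lambda-a,\ell\rangle^2+\frac1{T^2}\Big)+\frac2T .$$

**Theorem 2 (Regret).** *In each round, draw $\theta_t$ from the output of Algorithm 2 with $a=a_t$ and $\eta=\frac1{2\Gamma}\sqrt{T/(N(\rho+\delta^2T))}$. This uses one regression call per round and time $\mathrm{poly}(d,K,\Lambda,T)$, and*
$$\mathrm{Reg}_T=O\Big(K\log^{3/2}(K\Lambda T)\,\big(\sqrt{\rho T}+\delta T\big)\Big).$$

**Corollary 1 (Fixed weights).** *If $\lambda_t$ does not depend on $t$, regret $\tilde O(K^{3/2}\sqrt T+K\delta T)$ is attainable in polynomial time without a regression oracle. The features and action sets may still change in every round.*

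## 6 A Matching Lower Bound

Theorem 2 exceeds the bound of Foster et al. (2020) by a factor of about $\sqrt K$. Every efficient learner must pay this factor.

**Theorem 3 (Price of efficiency).** *Let $K\ge8\ln(4QT)$ be even, $\delta\ge0$ and $\rho\ge2$. Consider any randomized learner that makes fewer than $Q$ projection or linear optimization queries to the action set per round. There are an instance and a regression oracle satisfying (1) for which*
$$\mathrm{Reg}_T\ \ge\ \frac{1}{16\ln(4QT)}\min\Big\{T,\ K\max\big\{\sqrt{\rho T/2},\ \delta T\big\}\Big\}.$$
*The instance has explicit affine features, $d=K/2$ and $\Lambda\le\sqrt K$.*

**Remark 2 (Scope).** The bound is unconditional, and it holds even though signed optimization is allowed. It therefore also shows that the dependence on $K$ in Zhu et al. (2022) is optimal up to logarithms for black-box reductions to regression. The term in $\delta$ needs no contexts.

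## 7 Discussion

Up to logarithms, the best regret attainable in polynomial time in this oracle model is $\min\{T,\,K\sqrt{\rho T}+K\delta T\}$. Convex features thus cost no more than linear ones, even though their span cannot be explored.

The running time is a polynomial of high degree, and we have not tested the method experimentally. For fixed weights and no slack, Theorem 3 does not show that the factor $K^{3/2}$ in Corollary 1 is necessary, because its $\rho$ term uses changing weights. We also leave open whether similar regret is possible for an unknown nonlinear monotone function of the features.

## Appendix A: Proofs for Lemmas and Theorems

**Notation.** Norms are Euclidean or operator norms, and $\Pi$ is the projection onto $\Theta$. For a real number $X$, $\bar X$ denotes its clipping to $[-1,1]$.

We use one tail estimate twice. If $\|c\|\le1$ and $X=\sigma\langle c,g\rangle$, then
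$$\mathbf E\bar X=0,\qquad L\,\mathbf E|X-\bar X|\le\varepsilon. \tag{2}$$
The first claim holds by symmetry. For the second, $\mathbf Ee^{\pm\langle c,g\rangle/2}=\prod_k(1-c_k^2/4)^{-1}\le4/3$. Since $t_+\le e^{t/2}$,
$$\mathbf E|X-\bar X|=\sigma\,\mathbf E\big(|\langle c,g\rangle|-1/\sigma\big)_+\le\tfrac83\sigma e^{-1/(2\sigma)}.$$
Finally, $L\sigma\le1402K\Lambda b$ and $e^{-1/(2\sigma)}=\varepsilon/(4000K\Lambda b)$.

### A.1 Proofs of Observations 1 and 2

For Observation 1, the features agree and are positive at $-\zeta/2$, and they differ at $\zeta/2$. So they span $\mathbb R^2$. Run the algorithm with $\ell_2$ replaced by $\ell_1$, returning the subgradient $0$ at the origin. Its queries and output are then independent of $\zeta$. By Hoeffding's inequality, each nonzero one satisfies $\langle\zeta,\theta\rangle\ge\|\theta\|/2$ with probability at most $e^{-d/8}$. If none does, the true run is identical and its output has $\ell_1=\ell_2$.

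For Observation 2, the constraints defining $\Xi$ are convex. Given $\xi$, let $h_k$ be a tangent of $f_k$ at $z_k/\mu_k$, or at $0$ if $\mu_k=0$. The linear function
$$(\mu',Z')\mapsto\sum_k\big[\mu_k'h_k(0)+\langle\nabla h_k,z_k'\rangle\big]$$
is at most $R$ on $\Xi$ and equals $R$ at $\xi$. Hence $R$ is convex. The norm bound follows from $\|\nabla h_k\|\le L$ and $|h_k(0)|\le1+2L\le3L$. ∎

### A.2 Proof of Lemma 1

Fix $\xi=(\mu,Z)$ and let $F=\langle\mu,f\rangle$, which is convex.

**Integration by parts.** We first show that
$$R(\xi)\ \ge\ \mathbf E[2F(v)-F(u)]-\frac{80\sqrt K}{\sigma}\,\mathbf E\,w(v). \tag{3}$$
We may assume that the $\ell_k$ and the distance term are smooth. Indeed, mollifying them preserves convexity and Lipschitz continuity, the mollified functions converge uniformly, and (3) contains no derivatives.

Bound each $f_k$ from below by its tangent at $v$. This gives
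$$R(\xi)\ \ge\ F(v)+\langle\nabla F(v),\bar\theta-v\rangle+\sum_k\langle\nabla f_k(v),z_k-\mu_k\bar\theta\rangle .$$
Since $\bar\theta-v=v-u$, convexity shows that the middle term is at least $F(v)-F(u)$.

The vectors $z_k-\mu_k\bar\theta$ sum to zero, so the distance term, which is common to all $f_k$, cancels in the last sum. Let $J$ be the $K\times d$ Jacobian of $\ell$ at $v$. Since $\partial v/\partial g=\sigma U/80$, the last sum equals
$$\mathrm{tr}(JUB)=\mathrm{tr}(BJU)=\frac{80}{\sigma}\,\mathrm{div}_g\big(B\ell(v)\big).$$
Integration by parts against the Laplace density gives
$$\mathbf E\,\mathrm{div}_g(B\ell(v))=\mathbf E\langle B\ell(v),\mathrm{sign}(g)\rangle\ge-\sqrt K\,\mathbf E\,w(v).$$
This proves (3).

**Replacing $F$ by $G$.** Since $L/2\ge\Lambda$, the choice of origin gives $\langle a,f\rangle\ge-\varepsilon/100$ on all of $\mathbb R^d$. Since $\mu\in\mathcal C$, we have $|F-\langle a,f\rangle|=|\langle\mu-a,\ell\rangle|\le w$. Therefore
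$$G-w-\varepsilon/100\le F\le G+w.$$
Also $2+80\sqrt K/\sigma\le\Gamma/8$, and $\Gamma w\le G+D+s$ by the definition of $s$. Substituting into (3) yields
$$R(\xi)\ \ge\ \tfrac{15}8\mathbf EG(v)-\tfrac98\mathbf EG(u)-\tfrac D4-\tfrac{\varepsilon}{50}-\tfrac18\mathbf E[s(u)+s(v)]. \tag{4}$$

**Bounding $G$ at the probes.** We have $\mathbf Ev=\frac{21}{40}\bar\theta$. Jensen's inequality and $G\ge0=G(0)$ give $\mathbf EG(v)\ge G(\bar\theta/2)$.

Let $X=\sigma\langle B^{-1}(\mu-a),g\rangle$. The definitions of $q$ and $u$ give
$$u=\frac q{10}+\frac{1-X}{20}\cdot\frac{\bar\theta}2 .$$
Replacing $X$ by $\bar X$ moves this point by at most $|X-\bar X|/40$, because $\|\bar\theta\|\le1$. The new point is a convex combination of $q$, $\bar\theta/2$ and $0$. By (2),
$$\mathbf EG(u)\le\tfrac1{10}H(\xi)+\tfrac1{20}G(\bar\theta/2)+\tfrac{\varepsilon}{40}.$$
Insert both bounds into (4). The lemma follows because $G,H\ge0$, $\frac{15}8-\frac9{160}\ge1$, $\frac9{80}\le\frac18$ and $\frac\varepsilon{50}+\frac{9\varepsilon}{320}\le\frac D{12}$. ∎

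### A.3 Proof of Lemma 2

Throughout the algorithm, $p$ is an affine minorant of $G$ with slope at most $L$. We can write
$$q(\xi,g)=\tfrac14Z\big[\mathbf 1+\sigma B^{-1}g-\sigma\langle a,B^{-1}g\rangle\mathbf 1\big],$$
and the vector in brackets has norm at most $\sqrt K(1+2b\|g\|)$. With Observation 2, the subgradient $\nabla_i$ used in step $i$ therefore has norm at most $L\sqrt K(5+b\|g_i\|)$. As $\mathbf E\|g_i\|^2=2K$, we get $\mathbf E\|\nabla_i\|^2\le(8LKb)^2$.

The squared diameter of $\Xi$ is at most $8$. Projected subgradient descent with step size $h$ on any sequence of convex functions thus satisfies (Zinkevich, 2003)
$$\sum_{i=1}^n[\varphi_i(\xi_i)-\varphi_i(\xi^*)]\le\frac4h+\frac h2\sum_{i=1}^n\|\nabla_i\|^2 .$$
With our $h$ and $n$,
$$\mathbf E[\varphi_I(\xi_I)-\varphi_I(\xi^*)]\le8\sqrt8\,LKb/\sqrt n\le\varepsilon/12. \tag{5}$$

The draw $g_i$ is independent of $\xi_i$, and $p^i$ is exact at $q(\xi_i,g_i)$. So Lemma 1 and $p\le G$ give
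$$\mathbf E\varphi_I(\xi_I)\ge-\tfrac D3-\tfrac18\mathbf E[s(u')+s(v')]. \tag{6}$$

At $\xi^*$ we have $R=-D$ and $\bar\theta=\theta^*$. Moreover $q(\xi^*,g_I)=(1+X)\theta^*/4$, where $X=\sigma\langle B^{-1}(\mu^*-a),g_I\rangle$. Put $\beta=(1+\bar X)/2\in[0,1]$. Since $p'$ is affine and $p'(0)\le G(0)=0$,
$$p'(q(\xi^*,g_I))\le p'(\beta\theta^*/2)+\tfrac L4|X-\bar X|\le\beta\,p'(\theta^*/2)+\tfrac L4|X-\bar X| .$$
By (2),
$$\mathbf E\varphi_I(\xi^*)\le-D+\tfrac18\mathbf E[\beta\,p'(\theta^*/2)]+\tfrac\varepsilon{32}-p(\theta^*/2). \tag{7}$$
Combine (5)–(7), and use $\frac23D-\frac\varepsilon{12}-\frac\varepsilon{32}\ge\frac\varepsilon2$. ∎

### A.4 Proof of Theorem 1

The running time is immediate from the parameters. If $D\le\varepsilon$, then $S(0)\le\mathrm{OPT}+\varepsilon$. Assume from now on that $D>\varepsilon$.

The score is $(L/2)$-Lipschitz. Hence, if $s(\theta)>0$,
$$S(\Pi\theta)\le S(\theta)+\tfrac L2\mathrm{dist}(\theta,\Theta)\le\langle a,\ell(0)\rangle+G(\theta)-\Gamma w(\theta)<\mathrm{OPT}.$$
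It suffices to show that some probe has positive surplus.

Consider one trial. Let $p_j$ be the tangent after stage $j$, with $p_0\equiv0$. Let $s_j$ be the total surplus of the two probes of stage $j$, and let $\beta_j$ be given by Lemma 2. Set $\omega_0=1$ and $\omega_j=\omega_{j-1}\beta_j/8$, so that $0\le\omega_j\le8^{-j}$. Multiplying Lemma 2 by $\omega_{j-1}$ and taking expectations gives
$$\mathbf E[\omega_jp_j(\theta^*/2)]\ge\mathbf E[\omega_{j-1}p_{j-1}(\theta^*/2)]+\tfrac\varepsilon2\mathbf E\omega_{j-1}-\tfrac18\mathbf Es_j .$$
Because $\theta^*/2\in\Theta$, we have $p_m(\theta^*/2)\le G(\theta^*/2)\le1$. Summing over $j$ and writing $\Sigma=\sum_{j=1}^ms_j$, we obtain
$$\tfrac\varepsilon4\ge8^{-m}\ge\tfrac\varepsilon2-\tfrac18\mathbf E\Sigma .$$
Thus $\mathbf E\Sigma\ge2\varepsilon$.

For the second moment, note that $s(\theta)\le\Gamma w(\theta)\le\frac L2(1+\|\theta\|)$. Since $\|U\|\le2b$, both probes have norm at most $1+b\|g\|$. So $\mathbf Es_j^2\le L^2\,\mathbf E(2+b\|g\|)^2\le12L^2b^2K$. By Cauchy–Schwarz,
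$$\Pr(\Sigma>0)\ge\frac{(\mathbf E\Sigma)^2}{\mathbf E\Sigma^2}\ge\frac{\varepsilon^2}{3m^2L^2b^2K}.$$
The probability that all trials fail is therefore at most $\alpha$. ∎

### A.5 Proof of Lemma 3

Each addition to the list more than doubles $\det A$. Since $\|\tilde\ell\|^2\le K$ on $\Theta$, after $j$ additions we have $2^j\le\det(T^2A)\le(1+jT^2)^K$. This fails at $j=N$, because $2^{N/K}\ge(KT)^5>1+NT^2$. So the list stays shorter than $N$.

The eigenvalues of $A$ lie in $[T^{-2},1+NK]$, so $b=NT$ is valid in every call. There are at most $N|\mathcal R|$ calls, and they all succeed with probability at least $1-1/T$. Assume that they do.

Fix $\lambda\in\Delta$ and let $E=\mathbf E_\pi\langle\lambda-a,\ell\rangle^2\le1$. The final matrix satisfies $\|\lambda-a\|_A^2\le NE+2/T^2$. Hence some $r\in\mathcal R$ satisfies
$$\|\lambda-a\|_A\le r,\qquad r^2\le4NE+8/T^2 .$$
For this $r$, the vector $\lambda$ lies in the confidence set used in the last pass through step 2. Let $\gamma=\mathrm{gap}(\theta_r)$. The stopping rule gives $\|\ell(\theta_r)\|_{A^{-1}}\le\sqrt{1+\eta\gamma}$. The choice of $\theta_0$ gives $\langle a,\ell(\theta_r)\rangle\ge\langle a,\ell(\theta_0)\rangle+\gamma-1/T$. By Theorem 1,
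$$\langle a,\ell(\theta_0)\rangle-\min_\Theta\langle\lambda,\ell\rangle\le\Gamma r\sqrt{1+\eta\gamma}-\gamma+\frac2T\le\frac1\eta+\frac{\eta\Gamma^2r^2}2+\frac2T .$$
The last step uses $\Gamma r\sqrt{\eta\gamma}-\gamma\le\eta\Gamma^2r^2/4$ and $\Gamma r\le1/\eta+\eta\Gamma^2r^2/4$.

The definition of $\pi$ gives $\mathbf E_\pi\,\mathrm{gap}\le1/\eta$. Therefore
$$\mathbf E_\pi\langle\lambda,\ell\rangle-\langle a,\ell(\theta_0)\rangle\le\frac1\eta+\sqrt E\le\frac2\eta+\frac{\eta E}4 .$$
Add the last two displays and substitute the bound on $r^2$. ∎

### A.6 Proofs of Theorem 2 and Corollary 1

Write $\phi_t=\ell^t(\theta_t)$. Since $Y_t$ has conditional mean $M_t(\theta_t)$, inequality (1) gives $\mathbf E\sum_t(\langle a_t,\phi_t\rangle-M_t(\theta_t))^2\le\rho+\delta^2T$. Hence
$$\mathbf E\sum_t\langle a_t-\lambda_t,\phi_t\rangle^2\le2\rho+4\delta^2T .$$
Sum Lemma 3 over the rounds with $\lambda=\lambda_t$. Its failure events contribute at most $1$ in expectation, and passing from $\langle\lambda_t,\ell^t\rangle$ to $M_t$ costs at most $2\delta T$. Thus
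$$\mathrm{Reg}_T\le\frac{3T}\eta+12\eta\Gamma^2N(\rho+\delta^2T)+2\delta T+3=12\Gamma\sqrt{NT(\rho+\delta^2T)}+2\delta T+3 .$$
Since $\Gamma\sqrt N=O(K\log^{3/2}(K\Lambda T))$, Theorem 2 follows.

For the corollary we implement the regression oracle by an online Newton step (Hazan et al., 2007). Let $V_t=I_K+\sum_{i\le t}\phi_i\phi_i^\top$ and $e_t=\langle a_t,\phi_t\rangle-Y_t\in[-1,1]$. Start from any $a_1\in\Delta$, and let $a_{t+1}$ be the projection of $a_t-e_tV_t^{-1}\phi_t$ onto $\Delta$ in the $V_t$-norm. With $y_t=\langle a_t-\lambda,\phi_t\rangle$,
$$\|a_{t+1}-\lambda\|_{V_t}^2\le\|a_t-\lambda\|_{V_{t-1}}^2-(2e_ty_t-y_t^2)+\|\phi_t\|_{V_t^{-1}}^2 .$$
The expression in parentheses is the $t$-th summand of (1). Also $\sum_t\|\phi_t\|^2_{V_t^{-1}}\le\ln\det V_T\le K\ln(1+T)$. So (1) holds with $\rho=2+K\ln(1+T)$. ∎

### A.7 Proof of Theorem 3

**Construction.** Set
$$d=K/2,\qquad \kappa^2=\frac{2\ln(4QT)}d\in\Big[\frac1d,\frac12\Big],\qquad \tau=\min\Big\{\frac1K,\ \max\Big\{\delta,\sqrt{\frac{\rho}{2T}}\Big\}\Big\}.$$
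Let $\mathcal B$ be the ball of radius $\kappa/2$ about the origin. For $\zeta\in\{\pm d^{-1/2}\}^d$, let $\Theta_\zeta=\mathrm{conv}(\mathcal B\cup\{\zeta/2\})$. The $K$ features and their weights are
$$\ell_{\pm j}(\theta)=\frac12\pm\frac{\theta_j}\kappa,\qquad \lambda_{\pm j}=\frac1{2d}\mp\frac{\tau\zeta_j}{\kappa},\qquad j=1,\dots,d .$$
The features lie in $[0,1]$ on $\Theta_\zeta$. The weights lie in $\Delta$, since $\tau\le1/(2d)$ and $\kappa\ge d^{-1/2}$. Their combination is
$$F_\zeta(\theta)=\tfrac12-2\tau\kappa^{-2}\langle\zeta,\theta\rangle .$$

The losses are noiseless, and we distinguish two cases.

- If $\delta\ge\sqrt{\rho/(2T)}$, draw one uniform $\zeta$ for all rounds. Let $M_t=1/2$ wherever $|F_\zeta-1/2|\le\tau$, and $M_t=F_\zeta$ elsewhere. The slack is at most $\tau\le\delta$.
- Otherwise, let $x_t=t$, draw an independent uniform $\zeta$ for each round, and let $M_t=F_\zeta$.

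The regression oracle predicts uniform weights, and hence the value $1/2$, until the running sum in (1) exceeds $\rho-1$. From then on it predicts the true weights. It satisfies (1) for every sequence of actions.

**The spike is not found.** Call a vector $y$ *blind* if $|\langle\zeta,y\rangle|\le\kappa\|y\|$ for the current $\zeta$. By Hoeffding's inequality, a vector independent of $\zeta$ fails to be blind with probability at most $2e^{-d\kappa^2/2}=1/(2QT)$.

For a blind $y\ne0$, the set $\Theta_\zeta$ lies in the slab $\{\theta:|\langle y,\theta\rangle|\le\kappa\|y\|/2\}$. So projecting $y$, or optimizing $\langle y,\cdot\rangle$, can be answered as if the action set were $\mathcal B$, and we let the oracles answer in that way. A blind feasible action lies in $\mathcal B$, and therefore has $|F_\zeta-1/2|\le\tau$. While all actions are blind, the running sum in (1) is at most $0$ in the first case and at most $T\tau^2\le\rho/2\le\rho-1$ in the second. The regression oracle then does not switch.

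In the first case, compare with the run in which the action set is $\mathcal B$, every loss is $1/2$ and every prediction is uniform. Its at most $QT$ queries and actions are independent of $\zeta$, and the true run agrees with it until one of them is not blind. In the second case, make the same comparison within each round, conditionally on the past. In both cases, a union bound shows that all queries and actions are blind with probability at least $1/2$.

**Regret.** On this event, every action played has loss at least $1/2-\tau$, while $\zeta/2$ has loss $1/2-\tau/\kappa^2$. The regret of a round is never negative. So the regret averaged over the random instance is at least
$$\frac{T\tau}2\Big(\frac1{\kappa^2}-1\Big)\ge\frac{T\tau}{4\kappa^2}=\frac{KT\tau}{16\ln(4QT)} .$$
Some fixed instance has at least this regret. ∎
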